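\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm{d_{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vev}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{Brickwork random circuits approach the Porter-Thomas distribution at an exponential rate, from logarithmic to exponential depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of random circuit sampling relies on the expectation that output probabilities follow the Porter-Thomas law. Theorems of Sen and Hunter-Jones and of Hung confirm this in total variation distance, with an error that falls roughly as the inverse square root of the depth. We show that the true decay is exponential. Take one-dimensional brickwork circuits of Haar random two-qubit gates on a sufficiently large even number $n$ of qubits, with periodic or open boundary. At every depth $\ell$ between $C\log n$ and $2^{n/16}$, the law of a fixed output probability is at total variation distance $e^{-\Theta(\ell)}$ from its law under the Haar measure. The depth needed to come and stay within distance $\eps$ is $\Theta(\log(n/\eps))$ whenever $\exp(-2^{n/17})\le\eps\le1/2$. For error $n^{-m}$ with fixed $m\ge1$, this replaces the depth $O(n^{2m+1}\log n)$ by the optimal $\Theta(m\log n)$. The proof combines the spectral gap of Baer and Haah and the design theorem of Li with a new finite-difference inequality, which controls the characteristic function at frequencies that moments do not reach.
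\end{abstract}

\section{Introduction}

In a random circuit sampling experiment, a device applies a randomly chosen circuit $U$ to $n$ qubits and measures them. The results are interpreted by modeling each ideal probability $|\vev{b|U|0^n}|^2$ as if $U$ were Haar random on $\SU(d)$, where $d=2^n$ \cite{Boixo,Arute}. In that model the probability has the law $\mathrm{Beta}(1,d-1)$. As in \cite{SHJ,Hung}, we call this law the \emph{Porter-Thomas distribution}; it is within $O(1/d)$ of the exponential law of mean $1/d$. Sen and Hunter-Jones \cite{SHJ} proved that brickwork circuits of depth $O(nk)$ reproduce it to total variation (TV) distance $O(\sqrt{\log k/k})$, so that error $O(n^{-m})$ is reached at depth $O(n^{2m+1}\log n)$. They conjectured that this is not tight, noted that their method does not seem to give exponentially small error at polynomial depth, and asked whether sublinear depth is enough. We address the general form of these questions.

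\begin{center}
\emph{How deep must a random circuit be for an output probability\\ to be within a prescribed distance $\eps$ of Porter-Thomas?}
\end{center}

For brickwork circuits we find the answer up to a constant factor, for errors as small as doubly exponential in $n$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ be even, let $b\in\{0,1\}^n$, and let $U$ be a brickwork random circuit of depth $\ell$ with periodic or open boundary. Put $P=|\vev{b|U|0^n}|^2$ and let $Q\sim\mathrm{Beta}(1,d-1)$. If $\ell\ge C\log n$, then
\begin{equation}\label{eq:main}
 e^{-7\ell}\ \le\ \dtv(P,Q)\ \le\ \exp\bigl(-c\min\{\ell,2^{n/16}\}\bigr).
\end{equation}
If $1\le\ell\le\frac14\log n$, then $\dtv(P,Q)>1/2$. Consequently, for $\exp(-2^{n/17})\le\eps\le1/2$, the least depth from which $\dtv(P,Q)\le\eps$ always holds is
\begin{equation}\label{eq:depth}
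 \ell_{\rm PT}(n,\eps)=\Theta\bigl(\log(n/\eps)\bigr).
\end{equation}
The upper bound in \eqref{eq:main} remains true when $|0^n\rangle$ and $|b\rangle$ are replaced by arbitrary unit vectors.
\end{theorem}

Thus error $n^{-m}$, for fixed $m\ge1$, takes depth $\Theta(m\log n)$, and error $2^{-n}$ takes depth $\Theta(n)$. At the depth $\Theta(nk)$ used in \cite{SHJ}, the error is $e^{-\Theta(nk)}$ as long as $nk\le2^{n/16}$.

The closest result besides \cite{SHJ} is due to Hung \cite{Hung}. For strong $\delta$-approximate $k$-designs that are invariant under the unitaries of one qubit, Hung obtains TV distance $O(k^{-1/2}+\delta)$. The term $k^{-1/2}$ improves to $2^{-\Omega(k)}$ under invariance by \emph{all} unitaries on $\log_2 k+O(1)$ qubits, which a layer of two-qubit gates does not supply. Hung also shows that, for $k\le d$, the design property alone cannot give a rate better than $k^{-1/2}$, even in Kolmogorov distance.

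We use two recent theorems about moments. Baer and Haah \cite{BH} proved that brickwork circuits have a constant spectral gap in every representation. Li \cite{Li} proved that on an open chain they form relative-error $k$-designs at depth $\Theta(k+\log n)$, for $k$ up to exponential in $n$. Better design bounds do not by themselves give Theorem~\ref{thm:main}: a conversion with rate $k^{-1/2}$ would still ask for depth of order $\log n+\eps^{-2}$. Our main contribution is a conversion with rate $n^{-\Omega(k)}$, at the price of $O(k\log n)$ additional layers. We also derive from Li's theorem the state designs needed for the periodic boundary, which is the setting of \cite{SHJ}.

Several weaker properties were already understood. Brickwork circuits anticoncentrate at logarithmic depth \cite{DHJB} and fail to do so at sublogarithmic depth \cite{Desh}. Our lower bounds are short adaptations of the methods of these two papers. Ideal random circuits pass the linear cross-entropy test \cite{HJH}, and Ref.~\cite{Saul} studies the finite-depth corrections to Porter-Thomas using random tensor networks and numerics.

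\subsection{Technical Overview}

As in \cite{SHJ}, we work with characteristic functions and use moments at low frequency. Let $\chi(s)$ be the characteristic function of the normalized output \emph{amplitude} at frequency $\sqrt s$. A Gaussian amplitude has $\chi(s)=e^{-s/2}$. Knowing $O(k)$ moments determines $\chi$ to accuracy $n^{-\Omega(k)}$ for $s\le k/n$. To carry this accuracy to all $s$, we show that $e^{s/2}\chi(s)$ almost solves a difference equation of order $k$.

\begin{theorem}[Informal version of Theorem~\ref{thm:diff}]
Let $n$ be large, $12\le k\le2^{n/16}$, and the depth at least $Ck\log n$. For a suitable step size $\theta$, the $k$-th finite difference of $e^{s/2}\chi(s)$ in the variable $\log s$ is at most $e^{s/2}\bigl(C(s+k)\theta/\sqrt n\bigr)^k$ in absolute value.
\end{theorem}

Inserting a small $Z$ rotation on a random qubit leaves the law of the circuit unchanged. It acts on the amplitude like a step of an Ornstein-Uhlenbeck process, up to a relative error $n^{-1/2}$. This is the idea behind Stein's method for eigenfunctions \cite{Meckes}, here applied to characteristic functions in the manner of Tikhomirov \cite{Tikh}. Stein \cite{Stein} obtained superpolynomial rates for traces of Haar random matrices from a higher-order argument of this type.

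We insert $k$ rotations, separated by $O(\log n)$ layers, and prove that their errors multiply. The $k$-th difference is the mean of a signed sum $\Psi$ of complex exponentials. As in van der Corput's method, $|\Psi|^2$ involves only differences between the amplitudes of nearby circuits. If the places of insertion are chosen well, these differences have small variance however large $s$ is. So $O(k)$ moments allow us to replace the two ends of the circuit by Haar random vectors. The resulting expression splits over irreducible representations, and in each of them the spectral gap decouples the $k$ rotations.

Two questions are left open. The constants in the two exponents of \eqref{eq:main} do not match. Also, our upper bound stops improving at depth $2^{n/16}$, so we do not determine $\ell_{\rm PT}$ for all smaller errors.

\section{Preliminaries}

Throughout, $n$ is even and larger than an absolute constant, and $d=2^n$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant whose value may change. For operators on any finite-dimensional space, $\tau$ is the normalized trace, $\vev{X,X'}=\tau(X^\dagger X')$, $\|X\|_2^2=\vev{X,X}$, and $\|X\|$ is the operator norm.

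\begin{definition}[Brickwork random circuits]
A circuit from $\CC(\ell)$ has $\ell$ layers of independent Haar random $\SU(4)$ gates. Odd layers act on the pairs $(1,2),\dots,(n-1,n)$. Even layers act on $(2,3),\dots,(n-2,n-1)$ and, if the boundary is periodic, on $(n,1)$. For $L\ge1$, an \emph{$L$-block} is a circuit from $\CC(2L+1)$.
\end{definition}

\begin{definition}[State designs]
A random unit vector $\psi\in\mathbb C^d$ is a \emph{state $K$-design with relative error $\delta$} if, for every $j\le K$, the operator $\E(|\psi\rangle\langle\psi|)^{\otimes j}$ lies between $1-\delta$ and $1+\delta$ times its Haar value in the semidefinite order.
\end{definition}

Each layer is Haar distributed on a subgroup, and a block starts and ends with an odd layer. The law of a block is therefore invariant under inversion and under multiplication by single-qubit $\SU(2)$ gates. For the same reason, a product of independent $L$- and $L'$-blocks has the law of an $(L+L')$-block.

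In a unitary representation of $\SU(d)$, the averages over an odd layer, an even layer and the whole group are orthogonal projections $\Pi_1$, $\Pi_2$ and $\Pi$. The average over an $L$-block is $T^L$, where $T=\Pi_1\Pi_2\Pi_1$. Write $T_{\rm o}$ for this operator on the open chain. The gate on $(n,1)$ can only decrease $\Pi_2$, so for either boundary
\begin{equation}\label{eq:order}
 \Pi\preceq T\preceq T_{\rm o}\preceq I .
\end{equation}

\begin{theorem}[{Constant spectral gap \cite[Theorem 1.3]{BH}}]\label{thm:gap}
There is an absolute constant $\gamma>0$ such that $\|T_{\rm o}-\Pi\|\le e^{-\gamma}$ in every finite-dimensional unitary representation of $\SU(d)$ in which the center acts trivially.
\end{theorem}

By \eqref{eq:order}, in these representations $\|T^L-\Pi\|\le e^{-\gamma L}$ for either boundary.

\begin{theorem}[{Designs on the open chain \cite[Theorem 2]{Li}}]\label{thm:li}
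There is an absolute constant $C_0\ge1$ such that, for the open boundary, $2\le K\le d$, $\ell\ge C_0(K+\log n)$ and every $\rho\succeq0$,
\[
 \E_{U\sim\CC(\ell)}\,U^{\otimes K}\rho\,U^{\dagger\otimes K}\ \preceq\ 2\,\E_{U\sim\rm Haar}\,U^{\otimes K}\rho\,U^{\dagger\otimes K}.
\]
\end{theorem}

This follows from Li's theorem with relative error $1/2$, since appending independent layers preserves the inequality.

\subsection{Total variation from characteristic functions}

For unit vectors $a,b$ and an independent uniform phase $\omega$, put
\begin{equation}\label{eq:chi}
 z=\sqrt{2d}\,\omega\vev{b|U|a},\qquad \chi(s)=\E\, e^{\ii\sqrt s\re z}\quad(s\ge0).
\end{equation}
Let $\chi_H$ be this function for Haar random $U$. The next lemma uses the smoothing provided by a single gate, an idea that appears in both \cite{SHJ} and \cite{Hung}.

\begin{lemma}\label{lem:tv}
Let $U\sim\CC(\ell)$ with $\ell\ge1$, and $P=|\vev{b|U|a}|^2$. If $\sup_{s\ge0}|\chi(s)-\chi_H(s)|\le\Delta$ with $0<\Delta\le1$, then $\dtv(P,Q)\le12\Delta^{1/7}$.
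\end{lemma}

\begin{proof}
The two laws of $z$ are rotation invariant, so their Fourier transforms on $\mathbb R^2$ differ by at most $\Delta$. Let $B_r$ be the closed centered disk of radius $r$, and $\delta=\sqrt\Delta$. The function $\varphi=1_{B_{r+\delta}}*1_{B_\delta}/|B_\delta|$ lies between $1_{B_r}$ and $1_{B_{r+2\delta}}$. By Cauchy--Schwarz and Plancherel, $(2\pi)^{-2}\int|\hat\varphi|\le(r+\delta)/\delta$. So the two expectations of $\varphi(z)$ differ by at most $(r+1)\sqrt\Delta$.

In the Haar case $|z|^2/2$ has mean one and the nonincreasing density
\[
 f_H(x)=(1-1/d)(1-x/d)_+^{d-2}\le e^{-x/2},
\]
so $|z|$ has density at most one. Sandwiching the indicator of a disk between two such test functions, or between zero and one of them if its radius is below $2\delta$, shows that the distribution functions of $dP$ and $dQ$ satisfy
\begin{equation}\label{eq:cdf}
 |F(x)-F_H(x)|\le(\sqrt{2x}+3)\sqrt\Delta .
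\end{equation}

We may replace $U$ by $UV$, where $V$ is an independent Haar random $\SU(2)$ gate on the first qubit. Given $U$, the amplitude is $\tr(VM)$ for a $2\times2$ matrix $M$, with singular values $m_1,m_2$, say. Its squared modulus has the law of
\[
 |m_1V_{11}+m_2\overline{V_{11}}|^2=|V_{11}|^2\,|m_1e^{\ii\alpha}+m_2e^{-\ii\alpha}|^2,\qquad\alpha=\arg V_{11}.
\]
Here $|V_{11}|^2$ is uniform on $[0,1]$ and independent of $\alpha$. Hence, apart from a possible atom at zero, $dP$ has a nonincreasing density $f$.

Put $h=\Delta^{1/7}$. For $0<x\le1/h$, Eq.~\eqref{eq:cdf} gives
\[
 f(x)\ge\frac{F(x+h)-F(x)}h\ge f_H(x+h)-10h^2 .
\]
Therefore $\dtv(P,Q)=\int(f_H-f)_+\le\int_0^hf_H+10h+\Pr[dQ>1/h]\le12h$.
\end{proof}

\section{Combined bound}\label{sec:combined}

This section derives the upper bound from the estimates of Sections~\ref{sec:moments} and~\ref{sec:diff}. We first fix the notation that they share. Let $k$ be an integer and set
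\begin{equation}\label{eq:param}
 12\le k\le d^{1/16},\qquad K=100k,\qquad L_0=\lceil60\gamma^{-1}\log n\rceil .
\end{equation}
Let $G_1,\dots,G_{2k}$ be independent $L_0$-blocks, and $W=G_{2k}\cdots G_1$.

A pair $(\phi,\psi)$ of random unit vectors is \emph{admissible} if both are state $K$-designs with relative error $(en)^{-K}$, they are independent of each other and of the blocks, and the law of $\phi$ is invariant under multiplication by phases. For such a pair and a matrix $D$, define
\begin{equation}\label{eq:Y}
 Y(D)=\sqrt{2d}\,\re\vev{\phi|D|\psi},\qquad\chi(s)=\E\,e^{\ii\sqrt s\,Y(W)}.
\end{equation}
Two independent Haar random vectors are admissible and give $\chi=\chi_H$. Finally, let $\nabla_\theta f(s)=f(e^\theta s)-f(s)$.

\begin{theorem}[Upper bound of Theorem~\ref{thm:main}]\label{thm:upper}
There is an absolute constant $C_1\ge1$ such that, for $12\le k\le d^{1/16}$, $\ell\ge C_1k\log n$, $U\sim\CC(\ell)$ and any unit vectors $a,b$,
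\[
 \dtv\bigl(|\vev{b|U|a}|^2,\,Q\bigr)\le12\,n^{-k/21}.
\]
\end{theorem}

The upper bound in \eqref{eq:main} follows by taking $k=\lfloor\min\{\ell,2^{n/16}\}/(C_1\log n)\rfloor$.

\begin{proof}
By Lemma~\ref{lem:tv} it is enough to show that $|\chi-\chi_H|\le n^{-k/3}$ everywhere. By Lemma~\ref{lem:design}, there are independent blocks $U_{\rm in},U_{\rm out}$ of depth $O(k\log n)$ for which $\psi=U_{\rm in}a$ and $\phi=\bar\omega U_{\rm out}^\dagger b$ are admissible. The product $U_{\rm out}WU_{\rm in}$ has the law of a brickwork circuit of depth $O(k\log n)$. Any later layers can be conditioned on and absorbed into $b$. So we may assume that $U=U_{\rm out}WU_{\rm in}$, and then \eqref{eq:chi} agrees with \eqref{eq:Y}.

Let $h(s)=e^{s/2}(\chi(s)-\chi_H(s))$. We use two estimates.
\begin{itemize}
\item Lemma~\ref{lem:char}, with $D=\sqrt sW$, gives
\begin{equation}\label{eq:low}
 |\chi(s)-\chi_H(s)|\le n^{-50k}\qquad\text{if }s\le k/n .
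\end{equation}
\item Theorem~\ref{thm:diff}, applied to our pair and to the Haar pair, gives
\begin{equation}\label{eq:diffh}
 |\nabla_\theta^kh(s)|\le e^{s/2}\Bigl(\frac{C(s+k)\theta}{\sqrt n}\Bigr)^k\qquad\text{if }n^{-4}\le(s+k)\theta\le n^{-1}.
\end{equation}
\end{itemize}
Fix $s_0>0$ and put
\[
 \theta=\frac1{n(s_0+k)},\qquad s_i=s_0e^{-i\theta},\qquad N=\Bigl\lceil\frac{2\log n}\theta\Bigr\rceil .
\]
For $i<N+k$ we have $i\theta\le3\log n$, so \eqref{eq:diffh} applies at $s_i$. For $i\ge N$ we have $s_i\le s_0/n^2$. Let $h_i=h(s_i)$ for $i<N+k$ and $h_i=0$ otherwise. The identity $(1-x)^{-k}(1-x)^k=1$ gives
\begin{equation}\label{eq:invert}
 \chi(s_0)-\chi_H(s_0)=e^{-s_0/2}\sum_{j=0}^{N+k-1}\binom{j+k-1}{k-1}e_j,\qquad
 e_j=\sum_{m=0}^k(-1)^m\binom km h_{j+m}.
\end{equation}

\emph{Terms with $j<N$.} Let $i=j+k$ and $y_i=s_0-s_i$. Then $e_j=\nabla_\theta^kh(s_i)$, the binomial coefficient is at most $(ei/k)^k$, and $i\theta s_i\le y_i$. By \eqref{eq:diffh} the term contributes at most
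\[
 \Bigl(\frac C{\sqrt n}\Bigr)^k\Bigl(\frac{y_i}k+3\log n\Bigr)^ke^{-y_i/2}\le\Bigl(\frac{C\log n}{\sqrt n}\Bigr)^ke^{-y_i/4}.
\]
If $s_0<k$, there are $N\le5nk\log n$ such terms. If $s_0\ge k$, then $y_i\ge s_0i\theta/(1+i\theta)\ge i/(8n\log n)$, so $\sum_ie^{-y_i/4}\le32n\log n$. In both cases the total is at most
\[
 32nk\log n\,\Bigl(\frac{C\log n}{\sqrt n}\Bigr)^k\le\tfrac12n^{-k/3},
\]
because $k\ge12$ and $n$ is large.

\emph{Terms with $j\ge N$.} Here $|e_j|\le2^k\sup_{s\le s_0/n^2}|h(s)|$. The binomial coefficients multiplying the $e_j$ in \eqref{eq:invert} sum to
\[
 \binom{N+2k-1}k\le\bigl(Cn\log n\,(1+s_0/k)\bigr)^k\le2^{-k}n^{2k}e^{s_0/4}.
\]
So these terms contribute at most $n^{2k}e^{-s_0/8}\sup_{s\le s_0/n^2}|\chi(s)-\chi_H(s)|$. If $s_0\le nk$, this is at most $n^{-48k}$ by \eqref{eq:low}. Otherwise it is at most $2n^{2k}e^{-nk/8}$. Both are below $\frac12n^{-k/3}$.
\end{proof}

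\section{Bounds from moments}\label{sec:moments}

We first obtain state designs for both boundaries. The inequality $T\preceq T_{\rm o}$ need not pass to powers, so Theorem~\ref{thm:li} does not transfer directly. We combine a light-cone estimate with a comparison of Nash type, of the kind used for Markov chains in \cite{DSC}.

\begin{lemma}\label{lem:design}
Let $2\le K\le d$, $0<\delta<1$ and $L\ge C(K\log n+\log(1/\delta))$. If $U$ is an $L$-block with either boundary and $a$ is a unit vector, then $Ua$ is a state $K$-design with relative error $\delta$.
\end{lemma}

\begin{proof}
Let $\SU(d)$ act by conjugation on the operators on the symmetric subspace of $(\mathbb C^d)^{\otimes K}$. That subspace is irreducible, so $\Pi X=\tau(X)I$. Call $\rho$ a density if $\rho\succeq0$ and $\tau(\rho)=1$. The map $T$ preserves densities. With $L_*=\lceil C_0(K+\log n)\rceil$, Theorem~\ref{thm:li} gives
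\begin{equation}\label{eq:open}
 T_{\rm o}^{L_*}\rho\preceq2I\qquad\text{for every density }\rho .
\end{equation}

\emph{Light cone.} Write an $L_*$-block as $VU_{\rm o}$, where $U_{\rm o}$ is obtained from it by deleting the gates on $(n,1)$. The support of $V$ grows by at most one qubit on each side per layer, so it lies in a fixed set of $w=\min\{n,6L_*\}$ qubits. The homogeneous polynomials $f$ of degree $K$ on $\mathrm U(2^w)$ form a translation-invariant space of dimension at most $4^{wK}$. Its reproducing kernel is constant on the diagonal, so $|f(V)|^2\le4^{wK}\E|f(V')|^2$ for Haar random $V'$. Applied to matrix entries of $V^{\otimes K}$, this shows that
\[
 V^{\otimes K}\sigma V^{\dagger\otimes K}\preceq4^{wK}\,\E_{V'}\,V'^{\otimes K}\sigma V'^{\dagger\otimes K}\qquad(\sigma\succeq0).
\]
The right side does not involve $V$. Taking $\sigma=U_{\rm o}^{\otimes K}\rho\,U_{\rm o}^{\dagger\otimes K}$, averaging, and using \eqref{eq:open}, we get $T^{L_*}\rho\preceq2\cdot4^{wK}I$.

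\emph{Comparison.} Let $\rho_j=T^{L_*+j}\rho$ and $u_j=\log(\|\rho_j\|_2^2/2)$, so that $u_0\le2wK$. By \eqref{eq:order}, $T^2\preceq T\preceq T_{\rm o}$. H\"older's inequality for the spectral measure of $T_{\rm o}$ then gives
\[
 \|\rho_{j+1}\|_2^2\le\vev{\rho_j,T_{\rm o}\rho_j}\le\|\rho_j\|_2^{2(1-1/L_*)}\vev{\rho_j,T_{\rm o}^{L_*}\rho_j}^{1/L_*}.
\]
The last inner product is at most $2$ by \eqref{eq:open}, so $u_{j+1}\le(1-1/L_*)u_j$. Since $wK/L_*\le6\min\{n,K\}$, we have $u_j\le L_*$ for
\[
 j=\bigl\lceil L_*\log(12\min\{n,K\})\bigr\rceil=O(K\log n+\log n\log K)=O(K\log n).
\]

\emph{Spectral gap.} After $O(L_*+\log(1/\delta))$ more steps, Theorem~\ref{thm:gap} gives $\|T^{L'}\rho-I\|_2\le\sqrt\delta$ for every density $\rho$, where $L'=O(K\log n+\log(1/\delta))$. For any two densities,
\[
 |\vev{\rho',T^{2L'}\rho}-1|=|\vev{T^{L'}\rho'-I,\,T^{L'}\rho-I}|\le\delta .
\]
Hence $(1-\delta)I\preceq T^L\rho\preceq(1+\delta)I$ for $L=2L'$, and then for all larger $L$. Take $\rho$ proportional to $(|a\rangle\langle a|)^{\otimes K}$. The lower moments follow by partial traces.
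\end{proof}

This is our only use of Theorem~\ref{thm:li}. Without it, one can start the last step from $\|\rho\|_2^2\le d^K$. So the spectral gap alone, which is the input used in \cite{SHJ}, already gives the error in Theorem~\ref{thm:upper} at depth $O(nk)$.

We now return to the parameters \eqref{eq:param}. For a $d\times d$ matrix $D$, let
\[
 v(D)=\|D\|_2^2+\frac Kd\|D\|^2 .
\]
The symbol $\E_H$ denotes expectation over the Haar pair.

\begin{lemma}\label{lem:char}
Let $D$ be a fixed matrix with $v(D)\le K/n$.
\begin{enumerate}
\item[(a)] Every admissible pair satisfies $|\E\,e^{\ii Y(D)}-\E_He^{\ii Y(D)}|\le n^{-50k}$.
\item[(b)] On $[0,2]$, the function $R\mapsto\E_He^{\ii RY(D)}$ is within $n^{-50k}$ of a real polynomial of degree less than $2K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=Y(D)$, $v=v(D)$ and $A=D^\dagger D$. For $j\le K$, expand the Haar moment over permutations and use $\tr A^m\le\|A\|^{m-1}\tr A$ on each cycle. This gives
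\[
 \E_H\vev{\psi|A|\psi}^j\le d^{-j}\prod_{i=0}^{j-1}\bigl(\tr A+i\|A\|\bigr)\le v^j .
\]
Averaging over $\phi$ then gives $\E_H|\vev{\phi|D|\psi}|^{2j}\le j!\,(v/d)^j$. By phase invariance, $Y$ is symmetric and $\E Y^{2j}=(d/2)^j\binom{2j}j\E|\vev{\phi|D|\psi}|^{2j}$. Thus
\[
 \frac{\E_HY^{2j}}{(2j)!}\le\frac{(v/2)^j}{j!}.
\]
For an admissible pair, the even moments of order at most $2K$ are within factors $(1\pm\delta)^2$ of their Haar values, where $\delta=(en)^{-K}$. Expanding the cosine to degree $2K-2$ bounds the difference in (a) by
\[
 3\delta e^{v/2}+5\frac{(v/2)^K}{K!}\le3n^{-K}+5\Bigl(\frac e{2n}\Bigr)^K\le n^{-K/2}.
\]
In (b), the same expansion has remainder at most $(2v)^K/K!\le(2e/n)^K\le n^{-K/2}$.
\end{proof}

\section{Finite differences of the characteristic function}\label{sec:diff}

\begin{theorem}[Difference bound]\label{thm:diff}
Let $\chi$ be given by \eqref{eq:Y} for an admissible pair, and put $g(s)=e^{s/2}\chi(s)$. If $s\ge0$ and $\eta=(s+k)\theta$ lies in $[n^{-4},n^{-1}]$, then
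\[
 |\nabla_\theta^kg(s)|\le e^{s/2}\Bigl(\frac{C\eta}{\sqrt n}\Bigr)^k .
\]
\end{theorem}

Fix such $s$ and $\theta$, and let $t=\sqrt\theta$. Let $\mathcal Z=\{0,\pm Z_1,\dots,\pm Z_n\}$, where $Z_u$ is the Pauli $Z$ operator on qubit $u$. We call $1,\dots,2k$ \emph{slots}, and an element $\beta\in\mathcal Z^{2k}$ a \emph{branch}. Write $|\beta|$ for its number of nonzero entries, and define
\[
 W(\beta)=G_{2k}e^{\ii t\beta_{2k}}\cdots G_1e^{\ii t\beta_1},\qquad X_\beta=\sqrt s\,e^{\theta|\beta|/2}\,W(\beta).
\]
For a set $J$ of $k$ slots, let
\begin{equation}\label{eq:Psi}
 \Psi_J=\sum_\beta c_\beta\,e^{\ii Y(X_\beta)},\qquad
 c_\beta=w_\beta\exp\Bigl(\frac s2\bigl(e^{\theta|\beta|}-1\bigr)\Bigr),\qquad
 w_\beta=\frac{(-1)^{k-|\beta|}}{(2n)^{|\beta|}}.
\end{equation}
Here and below, sums run over the branches supported in $J$. We have $\sum|w_\beta|=2^k$ and $s(e^{k\theta}-1)\le2k\eta\le k$. Hence $\sum|c_\beta|\le4^k$.

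The first lemma chooses $J$ so that all the matrices $X_\beta$ are close together. The choice must adapt to the circuit, because the rotations could add coherently along a stretch of atypical blocks. Related control of the overlaps between gate derivatives is used in \cite{LiGate} to bound circuit complexity.

\begin{lemma}[Choice of slots]\label{lem:slots}
There is a random set $J$ of $k$ slots such that the event $j\in J$ is determined by $G_1,\dots,G_{j-1}$ and, with probability at least $1-9^kn^{-5k}$,
\begin{equation}\label{eq:narrow}
 v(X_\beta-X_{\beta'})\le K/n\qquad\text{for all branches $\beta,\beta'$ supported in }J .
\end{equation}
\end{lemma}

\begin{proof}
For slots $i<j$, a branch $\beta$ and $u\in[0,1]$, put
\[
 V=G_{j-1}e^{\ii tu\beta_{j-1}}\cdots G_ie^{\ii tu\beta_i},\qquad\Lambda_{ij}(\beta,u)=\tau(\beta_jV\beta_iV^\dagger).
\]
Let $m=j-i$ and $y_m=\max\{2^{-m},1/k\}$. Call $(i,j)$ \emph{bad} if $\int_0^1|\Lambda_{ij}(\beta,u)|\,du>y_m$ for some branch $\beta$. This event depends only on $G_i,\dots,G_{j-1}$. A slot $j$ is bad if some pair $(i,j)$ is bad, and is good otherwise.

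\emph{One pair.} For fixed $\beta$ and $u$, the matrix $V$ has the law of an $mL_0$-block. We may assume $\beta_i,\beta_j\neq0$. Then $\Lambda_{ij}^{2p}$ is a matrix coefficient between unit vectors in the $2p$-th tensor power of the conjugation representation. If $V$ were Haar random, $\Lambda_{ij}$ would be an average of $d$ variables, each distributed as $\vev{\psi|Z_1|\psi}$ for Haar random $\psi$. That variable has density proportional to $(1-x^2)^{d/2-1}$, and its $2p$-th moment is $\prod_{q=1}^p\frac{2q-1}{d+2q-1}\le(2p/d)^p$. By convexity and Theorem~\ref{thm:gap},
\[
 \E\,\Lambda_{ij}^{2p}\le n^{-60m}+(2p/d)^p .
\]
Choose $p=\lceil30m\log n/\log d\rceil$. Then $p\le m\le2k$ and $d^{p-1}\le n^{30m}\le d^p$. Since $k\le d^{1/16}$,
\[
 y_m^{-2p}\le4^mk^{2(p-1)}\le4^mn^{30m},\qquad
 y_m^{-2p}\Bigl(\frac{2p}d\Bigr)^p\le\Bigl(\frac{4k^3}d\Bigr)^p\le d^{-p/2}\le n^{-15m}.
\]
Only $\beta_i,\dots,\beta_j$ matter, and they take $(2n+1)^{m+1}\le n^{3m}$ values. The inequalities of Jensen and Markov, with a union bound, give
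\[
 \Pr[(i,j)\text{ is bad}]\le n^{3m}\bigl(4^mn^{-30m}+n^{-15m}\bigr)\le n^{-10m}.
\]

\emph{Many slots.} Suppose that more than $k$ slots are bad. Then the intervals $\{i+1,\dots,j\}$ of the bad pairs cover more than $k$ points. A minimal subcover splits into two families of pairwise disjoint intervals, and one family has total length at least $k/2$. Disjoint intervals involve independent blocks. There are at most $3^{2k}$ families of disjoint intervals, since each point is uncovered, starts an interval, or continues one. So this event has probability at most $9^kn^{-5k}$.

Scan the slots in increasing order until $k$ have been selected. Select a slot if it is good, or if skipping it would leave too few slots to reach $k$. Each decision uses only earlier blocks. If at most $k$ slots are bad, all selected slots are good.

\emph{Diameter.} Let $\beta$ be supported on at most $k$ good slots. Differentiating the product gives
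\[
 \|\partial_uW(u\beta)\|_2^2=\theta\Bigl(|\beta|+2\sum_{i<j}\Lambda_{ij}(\beta,u)\Bigr).
\]
Since $\sum_{m<2k}y_m\le3$, integration gives $\|W(\beta)-W(0)\|_2^2\le7k\theta$. Also $\|W(\beta)-W(0)\|\le k\sqrt\theta$ and $e^{k\theta/2}-1\le k\theta$. Using $s\theta\le1/n$ and $k\theta\le1/n$, we obtain
\[
 \|X_\beta-X_0\|_2\le4\sqrt{k/n},\qquad\|X_\beta-X_0\|\le2k/\sqrt n .
\]
Hence $v(X_\beta-X_{\beta'})\le(64k+16Kk^2/d)/n\le K/n$.
\end{proof}

The second lemma exhibits the cancellation in $\Psi_J$ when $\phi$ is replaced by a Gaussian vector. For fixed blocks, define
\[
 F_J(R)=\E_H\Bigl|\sum_\beta c_\beta e^{\ii RY(X_\beta)}\Bigr|^2,\qquad\Gamma_J=\E_RF_J(R)\ge0,
\]
where $R>0$ and $2dR^2$ is chi-squared with $2d$ degrees of freedom. Then $\sqrt{2d}\,R\phi$ is a standard Gaussian vector in $\mathbb R^{2d}$.

\begin{lemma}[Gaussian estimate]\label{lem:gauss}
For every fixed set $J$ of $k$ slots, the average of $\Gamma_J$ over the blocks is at most $(C\eta^2/n)^k$.
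\end{lemma}

\begin{proof}
The Gaussian average of $e^{\ii RY(D)}$ is $e^{-|D\psi|^2/2}$. Therefore
\begin{align*}
 \Gamma_J&=e^{-s}\sum_{\beta,\beta'}w_\beta w_{\beta'}\,\E_\psi\exp\bigl(\re\vev{\psi|X_{\beta'}^\dagger X_\beta|\psi}\bigr)\\
 &=\sum_{r\ge0}\frac{e^{-s}s^r}{r!}\sum_{\beta,\beta'}w_\beta w_{\beta'}\,e^{r\theta(|\beta|+|\beta'|)/2}\,\E_\psi\bigl(\re\vev{\psi|W(\beta')^\dagger W(\beta)|\psi}\bigr)^r .
\end{align*}
Lemma~\ref{lem:casimir} writes the last expectation as the average of $\tau\bigl(\pi(W(\beta')^\dagger W(\beta))\bigr)$ over a random irreducible representation $\pi\sim\nu_r$. In each $\pi$ the sum over branches factorizes. Set
\[
 A=\frac1{2n}\sum_{u=1}^n\bigl(\pi(e^{\ii tZ_u})+\pi(e^{-\ii tZ_u})\bigr),\qquad B=A-e^{-r\theta/2}I,
\]
and let $B_j=B$ for $j\in J$ and $B_j=I$ otherwise. Then $B$ is Hermitian, $\|B\|\le2$, and
\begin{equation}\label{eq:fock}
 \Gamma_J=\sum_{r\ge0}\frac{e^{-s}(se^{k\theta})^r}{r!}\,\E_{\pi\sim\nu_r}\|M\|_2^2,\qquad M=\pi(G_{2k})B_{2k}\cdots\pi(G_1)B_1 .
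\end{equation}

We average over the blocks as in the usual analysis of expander walks \cite{HLW}. On the operators on the space of $\pi$, let $\mathcal T=T^{L_0}$ be the average of conjugation by a block. Let $\mathcal B_j(X)=B_jXB_j$. The operator $\mathcal T$ is positive semidefinite and fixes $I$, so
\[
 \E\|M\|_2^2=\vev{I,\mathcal T\mathcal B_{2k}\cdots\mathcal T\mathcal B_1I}\le\prod_{j\in J}\|\mathcal T^{1/2}\mathcal B_j\mathcal T^{1/2}\| .
\]
By Schur's lemma, $\Pi X=\tau(X)I$, so $\|\Pi\mathcal B_j\Pi\|=\|B\|_2^2$ for $j\in J$. By Theorem~\ref{thm:gap}, $\|\mathcal T^{1/2}-\Pi\|\le n^{-30}$. Each factor is therefore at most $\|B\|_2^2+8n^{-30}$. Let $r$ be Poisson with mean $s'=se^{k\theta}\le s+k$. Then \eqref{eq:fock} gives
\begin{equation}\label{eq:poisson}
 \E\,\Gamma_J\le e^k\,\E_r\E_{\pi\sim\nu_r}\bigl(\|B\|_2^2+8n^{-30}\bigr)^k .
\end{equation}

Let $\kappa_\pi$ be the Casimir value defined in Appendix~\ref{app:rep}. By Lemma~\ref{lem:casimir}, the event $|\kappa_\pi-r|>(r+k)/\sqrt n$ contributes at most $5^kn^{-9k}\le(5\eta^2/n)^k$ to the expectation in \eqref{eq:poisson}. Outside this event, put $x=\theta\kappa_\pi$ and $\rho=(r+k)/(s+k)$. Then $x\le2\eta\rho$ and $r\theta\le\eta\rho$. Lemma~\ref{lem:rotation} and $\eta\le1/n$ give
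\[
 \|B\|_2\le\Bigl(\frac{4x^2}n+x^3\Bigr)^{1/2}+\frac{\theta|\kappa_\pi-r|}2+\frac{(r\theta)^2}8\le\frac{C\eta}{\sqrt n}(1+\rho)^2 .
\]
Finally, $n^{-30}\le\eta^2/n$, and
\[
 \E_r(1+\rho)^{4k}\le\E_re^{4k\rho}\le\exp\bigl(4k+s'(e^{4k/(s+k)}-1)\bigr)\le e^{60k}.
\]
Substituting these bounds into \eqref{eq:poisson} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Let $J$ be the random set of Lemma~\ref{lem:slots}. Fix a word in $\mathcal Z^k$, and let $\beta$ be the branch that places its letters in order on the slots of $J$. Then $\beta_j$ is determined by $G_1,\dots,G_{j-1}$. Conditionally on those blocks, $G_je^{\ii t\beta_j}$ has the law of an $L_0$-block. Hence $W(\beta)$ has the law of $W$. Summing over words gives
\begin{equation}\label{eq:mean}
 \E\,\Psi_J=e^{-s/2}\sum_{m=0}^k(-1)^{k-m}\binom kmg(e^{m\theta}s)=e^{-s/2}\nabla_\theta^kg(s).
\end{equation}

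Now fix blocks for which \eqref{eq:narrow} holds. We have $|\Psi_J|^2=\sum c_\beta c_{\beta'}e^{\ii Y(X_\beta-X_{\beta'})}$. Lemma~\ref{lem:char}(a) therefore gives
\[
 \E_{\phi,\psi}|\Psi_J|^2\le F_J(1)+\zeta,\qquad\zeta=16^kn^{-50k}.
\]
To compare $F_J(1)$ with $\Gamma_J$, let $\mathcal I=[1,1+d^{-1/2}]$. By Lemma~\ref{lem:char}(b), on $\mathcal I$ the nonnegative function $F_J$ is within $\zeta$ of a real polynomial $p$ of degree less than $2K$. Expanding in Legendre polynomials gives $\sup_{\mathcal I}p^2\le4K^2|\mathcal I|^{-1}\int_{\mathcal I}p^2$, and hence
\[
 \sup_{\mathcal I}|p|\le\frac{4K^2}{|\mathcal I|}\int_{\mathcal I}|p| .
\]
The density of $R$ is $2d^dR^{2d-1}e^{-dR^2}/(d-1)!$. By Stirling's formula it is at least $\sqrt d/C$ on $\mathcal I$. It follows that $F_J(1)\le CK^2(\Gamma_J+\zeta)$.

There are at most $4^k$ sets $J'$ of $k$ slots, and $\Gamma_J\le\sum_{J'}\Gamma_{J'}$ because every term is nonnegative. Apply Cauchy--Schwarz and Lemma~\ref{lem:gauss} on the event \eqref{eq:narrow}, and use $|\Psi_J|\le4^k$ on its complement. This yields
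\[
 |\E\,\Psi_J|\le36^kn^{-5k}+CK\Bigl(4^k\bigl(C\eta^2/n\bigr)^k+\zeta\Bigr)^{1/2}\le\Bigl(\frac{C\eta}{\sqrt n}\Bigr)^k,
\]
where the last step uses $\eta\ge n^{-4}$. Together with \eqref{eq:mean}, this is the claim.
\end{proof}

\section{Lower bounds}

In this section $P=|\vev{b|U|0^n}|^2$, with $b\in\{0,1\}^n$ and $U\sim\CC(\ell)$. The first bound uses the expansion of the second moment from \cite{DHJB}.

\begin{lemma}\label{lem:deep}
If $\ell\ge C\log n$, then $\dtv(P,Q)\ge e^{-7\ell}$.
\end{lemma}

\begin{proof}
Let $F$ be the swap of two copies of a qubit. Absorbing Haar random single-qubit gates into the first layer, we may take the two-copy input state to be $((I+F)/6)^{\otimes n}$. The average over one gate fixes $II$ and $FF$, and sends each of $IF$ and $FI$ to $\frac25(II+FF)$. The averaged two-copy state is thus $\sum_\sigma w_\sigma\sigma$, where $\sigma\in\{I,F\}^n$ and $w_\sigma\ge0$. Moreover $\E P^2=\sum_\sigma w_\sigma$.

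This total weight is nonincreasing in $\ell$, and by Theorem~\ref{thm:gap} it tends to $\E Q^2$. A nonconstant string loses at least a fifth of its weight during the next two layers, since some gate meets two different letters. Hence
\[
 \E P^2-\E Q^2\ge\tfrac15\sum_{\sigma\text{ nonconstant}}w_\sigma .
\]

The numbers $w_\sigma\tr\sigma\le d^2w_\sigma$ form the law of a Markov chain, in which a gate sends an unequal pair to $II$ with probability $4/5$ and to $FF$ with probability $1/5$. The initial string is nonconstant with probability at least $1/2$. A nonconstant string contains an $I$ and an $F$ that do not share a gate of the next layer, and both survive that layer with probability at least $1/25$. So $d^2(\E P^2-\E Q^2)\ge25^{-\ell}/10$.

Lemma~\ref{lem:design} with $K=4$ gives $\E(dP)^4\le48$. A maximal coupling and Cauchy--Schwarz now give $25^{-\ell}/10\le(48\,\dtv(P,Q))^{1/2}$. Thus $\dtv(P,Q)\ge625^{-\ell}/4800\ge e^{-7\ell}$.
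\end{proof}

The second bound is a version of the light-cone obstruction in \cite{Desh}.

\begin{lemma}\label{lem:shallow}
If $1\le\ell\le\frac14\log n$, then $\dtv(P,Q)>1/2$.
\end{lemma}

\begin{proof}
Choose $m=\lfloor n/(2\ell+1)\rfloor$ output qubits with disjoint backward light cones. Given $U$, their outcomes are independent. Their biases $z_i=\vev{0^n|U^\dagger Z_iU|0^n}$ are independent random variables.

For a nonidentity two-qubit Pauli operator $\sigma$, the average over a gate sends $\sigma\otimes\sigma$ to the uniform mixture of the fifteen such operators. All Pauli paths contribute nonnegatively to $\E z_i^2$, and the path that stays at $Z_i$ gives $\E z_i^2\ge15^{-\ell}$.

The probabilities $p_U(x)=|\vev{x|U|0^n}|^2$ all have the same law, because a bit flip can be absorbed into the last gate on that qubit. The overlap $\sum_x\sqrt{p_U(x)/d}$ with the uniform distribution does not decrease on passing to marginals. Therefore
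\[
 \E\sqrt{dP}=\E\sum_x\sqrt{p_U(x)/d}\le\prod_i\E\,\frac{\sqrt{1+z_i}+\sqrt{1-z_i}}2\le\Bigl(1-\frac{15^{-\ell}}8\Bigr)^m=o(1).
\]
So $\Pr[dP\le1/4]=1-o(1)$, whereas $\Pr[dQ\le1/4]\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only \eqref{eq:depth} remains. In the stated range, $c^{-1}\log(1/\eps)\le2^{n/16}$, so \eqref{eq:main} gives $\ell_{\rm PT}=O(\log(n/\eps))$. Lemma~\ref{lem:shallow} gives $\ell_{\rm PT}\ge\frac14\log n$. Let $\ell_1=\lfloor\frac18\log(1/\eps)\rfloor$. If $\ell_1\ge C\log n$, Lemma~\ref{lem:deep} gives $\ell_{\rm PT}>\ell_1$. Otherwise $\log(n/\eps)=O(\log n)$. In both cases $\ell_{\rm PT}=\Omega(\log(n/\eps))$.
\end{proof}

\appendix

\section{Estimates in irreducible representations}\label{app:rep}

Let $\pi$ be an irreducible unitary representation of $\mathrm U(d)$. It stays irreducible on $\SU(d)$. For Hermitian $\sigma$, define $S_\sigma$ by $\pi(e^{\ii t\sigma})=e^{\ii tS_\sigma}$. The average of $S_\sigma^2$ over the $d^2-1$ nonidentity Pauli operators is a Casimir operator, so it is a scalar $\kappa_\pi\ge0$. These Pauli operators are conjugate to one another, so $\tau(S_\sigma^2)=\kappa_\pi$ for each of them. Pauli rotations were analyzed through this Casimir operator in \cite{HLT}.

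\begin{lemma}[One rotation]\label{lem:rotation}
Let $A=\frac1n\sum_{u=1}^n\cos(tS_{Z_u})$ and $x=t^2\kappa_\pi$. Then
\[
 \|A-(1-x/2)I\|_2^2\le4x^2/n+x^3 .
\]
\end{lemma}

\begin{proof}
We first bound $m_4=\tau(S_\sigma^4)$. If $\sigma$ and $\sigma'$ are anticommuting Pauli operators, then $(\sigma\pm\sigma')/\sqrt2$ is conjugate to $\sigma$. Averaging over the sign gives
\[
 4m_4=2m_4+4\tau(S_\sigma^2S_{\sigma'}^2)+2\tau(S_\sigma S_{\sigma'}S_\sigma S_{\sigma'})\le2m_4+6\tau(S_\sigma^2S_{\sigma'}^2).
\]
Sum over the $d^2/2$ choices of $\sigma'$ and use $\sum_{\sigma'}S_{\sigma'}^2\preceq d^2\kappa_\pi I$. The result is $m_4\le6\kappa_\pi^2$.

Put $y_\sigma=\cos(tS_\sigma)-(1-x/2)I$. Then $a_0=\tau(y_\sigma^2)\le t^4m_4/4+x^2/4\le2x^2$. Let $\bar y$ be the average of $y_\sigma$ over the nonidentity Pauli operators. It is also the average of the nonnegative operators $\cos(tS_\sigma)-I+t^2S_\sigma^2/2$. Hence $0\preceq\bar y\preceq(x/2)I$ and $\tau(\bar y)\le t^4m_4/24\le x^2/4$. It follows that $\tau(\bar y^2)\le x^3/8$.

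For distinct nonidentity Pauli operators, $\tau(y_\sigma y_{\sigma'})$ takes one value $a_+$ on commuting pairs and one value $a_-$ on anticommuting pairs, because pairs of the same type are simultaneously conjugate. Counting pairs gives
\[
 (d^2-1)\,\tau(\bar y^2)=a_0+(d^2/2-2)\,a_++(d^2/2)\,a_- .
\]
There are $2n+1$ pairwise anticommuting Pauli operators. The sum of their $y_\sigma$ has nonnegative squared norm, so $a_-\ge-a_0/(2n)$. Since $d^2/2-2\ge d^2/4$, we obtain $a_+\le4\tau(\bar y^2)+a_0/n$. The quantity in the statement equals $a_0/n+(1-1/n)a_+$, which is at most $4x^2/n+x^3$.
\end{proof}

\begin{lemma}[Concentration of the Casimir value]\label{lem:casimir}
For each integer $r\ge0$ there is a finitely supported probability distribution $\nu_r$ on irreducible representations of $\mathrm U(d)$ such that, for Haar random $\psi$,
\begin{equation}\label{eq:characters}
 \E_\psi\bigl(\re\vev{\psi|V|\psi}\bigr)^r=\E_{\pi\sim\nu_r}\tau(\pi(V))\qquad(V\in\mathrm U(d)).
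\end{equation}
For $1\le k\le d^{1/16}$, it satisfies $\Pr\bigl[|\kappa_\pi-r|>(r+k)/\sqrt n\bigr]\le n^{-9k}$.
\end{lemma}

\begin{proof}
We use standard facts about spherical harmonics \cite[Chapter 2]{AH}, \cite[Chapter 12]{Rudin}. Let $\mathcal H_m$ be the space of harmonics of degree $m$ on the unit sphere of $\mathbb R^{2d}$. Let $g_m$ be its Gegenbauer polynomial, with $g_m(1)=1$. By the addition theorem, $\E_\psi g_m(\re\vev{\psi|V|\psi})$ is the normalized trace of $V$ on $\mathcal H_m$. The three-term recurrence is
\[
 xg_m(x)=\frac{m+2d-2}{2m+2d-2}\,g_{m+1}(x)+\frac m{2m+2d-2}\,g_{m-1}(x).
\]
So $x^r=\E\,g_{m_r}(x)$, where $(m_i)$ is the birth-and-death chain with these transition probabilities and $m_0=0$. Under $\mathrm U(d)$, the space $\mathcal H_m$ is the direct sum of the irreducible representations with highest weights $(p,0,\dots,0,-q)$, where $p,q\ge0$ and $p+q=m$. Define $\nu_r$ by drawing $m=m_r$ and then a summand with probability proportional to its dimension. This gives \eqref{eq:characters}. Taking $V$ to be a scalar in \eqref{eq:characters} shows that $h=p-q$ is distributed as a sum of $r$ independent uniform signs.

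The quadratic Casimir operator of $\mathrm U(d)$ has the value $p(p+d-1)+q(q+d-1)$ at this highest weight. Multiplying by $d$ gives the sum of $S_\sigma^2$ over all Pauli operators, to which the identity contributes $h^2$. Rearranging,
\[
 \kappa_\pi=(1-\alpha)u(m)+\alpha h^2,\qquad u(m)=\frac{m(m+2d-2)}{2d-1},\qquad\alpha=\frac{d-2}{2(d^2-1)}.
\]
In particular,
\begin{equation}\label{eq:kappa}
 |\kappa_\pi-r|\le|u(m_r)-r|+|h^2-r|/d .
\end{equation}

\emph{Case $r\le d^{1/4}$.} If the chain makes $j$ downward steps, then \eqref{eq:kappa} is at most $2j+2r^2/d$. A deviation above $k/\sqrt n$ therefore requires $j\ge j_0=\lceil k/(4\sqrt n)\rceil$. Each step is downward with conditional probability at most $r/d$. So the probability is at most
\[
 (r^2/d)^{j_0}\le d^{-j_0/2}\le2^{-k\sqrt n/8}\le n^{-9k}.
\]

\emph{Case $r>d^{1/4}$.} From state $m$, the process $M_i=u(m_i)-i$ changes by $2m/(2d-1)$ on an upward step and by $-2(m+2d-2)/(2d-1)$ on a downward step. It is thus a martingale, and its squared increments are at most $8(1+u(m)/d)$. Let $\mu=r^{-1}\max_{i\le r}\|M_i\|_{L^{2k}}$. Burkholder's inequality \cite{Burk} bounds the $L^{2k}$ norm of a martingale by $2k-1$ times that of its square function. With Minkowski's inequality, it gives
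\[
 \mu^2\le32k^2\Bigl(\frac1r+\frac{1+\mu}d\Bigr)\le32\,d^{-1/8}(2+\mu).
\]
Hence $\mu\le Cd^{-1/16}$. Khintchine's inequality gives $\|h^2\|_{L^{2k}}\le4kr$. By \eqref{eq:kappa}, $\|\kappa_\pi-r\|_{L^{2k}}\le Crd^{-1/16}$. Markov's inequality now bounds the probability by $(C\sqrt n\,d^{-1/16})^{2k}\le n^{-9k}$.
\end{proof}

\end{document}
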